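# The variance cost of partial node measurements in fully excited dynamical networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamical network with known topology, excited at each of its $L$ nodes, can often be identified from a small number $p$ of measured nodes. This paper asks how much accuracy is lost by doing so, and how much of the loss is dictated by the topology. We assume independent Gaussian process noises and noise-free sensors, and we measure accuracy by the Cramér–Rao bound on the edge transfer functions at a given frequency. We prove a conservation law. Each node retains a share of the information that full measurement would give about its incoming edges, and these shares form a flow of value $p$ to the measured nodes, with unit node capacities. We then define the price of a topology as the variance inflation of its worst edge under the most favorable transfer functions and noise levels, with optimal excitation. The largest price of a generically identifiable topology is $L$ with one measured node, $\Theta(L\log L)$ with two, and $2^{\Theta(L)}$ when their number is unrestricted.

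**Index Terms.** Dynamical networks; System identification; Variance analysis.

## I. Introduction

This paper concerns the accuracy with which a linear dynamical network can be identified when only some of its node signals are recorded. The network is a directed graph whose edges carry unknown transfer functions, called modules. Each of its $L$ nodes receives a known excitation and an unknown noise, and $p$ nodes are measured.

Hendrickx, Gevers and Bazanella [1] proved that such a network is generically identifiable exactly when the out-neighbors of each node have vertex-disjoint paths to the measured nodes. Few sensors are therefore often enough. Later work treats identifiability for all nonzero modules [2] and partial excitation [3], [4]. All these results concern uniqueness given exact data. Once the noise is taken into account, three further questions arise.

1. By how much does the variance grow when nodes are left unmeasured?
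2. Do the path counts of [1] constrain this growth?
3. If a topology is identifiable, are there always modules for which the growth is moderate?

The closest earlier work gives variance results for cascades [5], branches and cycles [6], and a single module with different sets of predictor inputs [7]. Tsiamis and Pappas [8] showed that identification can require exponentially many samples, using under-excited systems with weak couplings. We know of no earlier bound that ties the variance inflation to the path counts of an arbitrary topology and holds for all module values.

Our first contribution is such a bound, together with a converse. It implies that, in a network without sources, some variance grows by a factor of at least $L/p$. Our second contribution is to determine how large a loss the topology alone can force. The answer to question 3 is positive for networks with constant out-degree and negative in general.

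Section II states the problem and Section III gives two examples. Section IV computes the variances and an optimal excitation. Section V proves the conservation law, and Section VI gives the worst-case results. Section VII discusses computation, and Section VIII lists open problems.

## II. Statement of the problem

We use the model of [1],

$$w(t)=G^0(q)w(t)+r(t)+v(t),\qquad y(t)=Cw(t),$$

where $C$ selects a set $\mathcal C$ of $p\ge1$ nodes. The graph $\mathcal G$ is known and weakly connected. It has $L\ge2$ nodes, $n$ edges and no self-loops. A matrix $G$ is *consistent* if $G_{ji}=0$ whenever $(i,j)$ is not an edge.

Let $N_i^+$ be the set of out-neighbors of $i$, and let $b(\mathcal A)$ be the largest number of vertex-disjoint paths from a set $\mathcal A$ to $\mathcal C$. We need two results from [1, Prop. V.1 and Thm. VI.3].

- **(F1)** If $G$ is a consistent complex matrix and $T=(I-G)^{-1}$, then $\operatorname{rank}T_{\mathcal C,\mathcal A}\le b(\mathcal A)$, with equality for almost all $G$.
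- **(F2)** The network is generically identifiable if and only if $b(N_i^+)=|N_i^+|$ for all $i$.

We call the pair $(\mathcal G,\mathcal C)$ *valid* if it satisfies the condition in (F2). In a valid pair every node has a path to $\mathcal C$, and no out-degree exceeds $p$.

In [1] no bound is placed on the orders of competing models. We accordingly work frequency by frequency, with the usual model for periodic experiments [9]. Fix $\omega\in(0,\pi)$, and write $G=G^0(e^{\mathrm i\omega})$ and $T=(I-G)^{-1}$.

**Standing assumptions.**

- The data are $Y_k=CT(R_k+V_k)$ for $k=1,\dots,M$, with known $R_k\in\mathbb C^L$.
- The $V_k$ are independent centered circular Gaussian vectors with covariance $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_L)\succ0$.
- The unknowns are one complex gain per edge and the covariance $\Lambda$ of $CTV_k$. The latter is a free parameter, so that, as in [1], only $CT$ is used to infer $G$.
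- The matrix $S=\sum_k TR_kR_k^*T^*$ is positive definite. Its entry $S_{ii}$ is the energy that the excitation produces at node $i$.

The derivative of $CT$ in a consistent direction $\Delta$ is $CT\Delta T$. Mean and covariance parameters decouple in a Gaussian model. The information form, and the Cramér–Rao bound on $\mathbb E|\hat G_{ji}-G_{ji}|^2$, are therefore

$$J(\Delta)=\|\Lambda^{-1/2}CT\Delta S^{1/2}\|_F^2,\qquad \operatorname{var}_{ji}=\frac1{\min\{J(\Delta):\Delta_{ji}=1\}}.\tag{1}$$

We call $\operatorname{var}_{ji}$ the variance of the edge $(i,j)$. Its value when all nodes are measured is denoted $\operatorname{var}^{\rm full}_{ji}$.

Put $H=CT\Sigma^{1/2}$, with columns $h_j$. Let $\Pi=H^*(HH^*)^{-1}H$ be the orthogonal projection onto $(\ker H)^\perp$. We define the *share* of node $j$ and the *efficiency* of edge $(i,j)$ by

$$\ell_j=\Pi_{jj},\qquad \eta_{ji}=\min\{\|\Pi x\|^2: x_j=1,\ \operatorname{supp}x\subseteq N_i^+\}.\tag{2}$$

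Theorem IV.1 will show that $1/\eta_{ji}$ is the factor by which partial measurement multiplies the variance of $(i,j)$ under optimal excitation. Let $\eta_{\min}$ be the smallest efficiency in the network.

**Definition 1.** The *price* of a valid pair is $\rho=\inf 1/\eta_{\min}$. The infimum is over all diagonal $\Sigma\succ0$ and all consistent complex $G$ with $I-G$ invertible.

The price depends only on the graph and the measured set. It is a loss that no choice of modules or noise levels can avoid.

## III. Motivating examples

**Example 1.** A loop of $L$ nodes is identifiable from any single node $c$ [1]. Formula (2) gives, for the edge entering $j$,

$$\eta_{ji}=\ell_j=\frac{\sigma_j|T_{cj}|^2}{\sum_k\sigma_k|T_{ck}|^2}.$$

The $L$ efficiencies sum to one, and suitable noise levels make them equal. The price is $L$.

**Example 2.** Take the complete directed graph with nonzero gains, and leave one node unmeasured. Then $\ker H$ is spanned by a vector $a$ without zero entries, and

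$$\eta_{ji}=\min_{\xi\in\mathbb C}\big(|1-\xi a_j|^2+|\xi a_i|^2\big)=\frac{|a_i|^2}{|a_i|^2+|a_j|^2}.$$

Thus $\eta_{ji}+\eta_{ij}=1$. However large $L$ is, removing one sensor at least doubles the variance of one edge in every pair of opposite edges.

In the first example the nodes compete for a sensor. In the second, the loss comes from having to separate edges that leave the same node. These two effects are the subjects of Sections V and VI.

## IV. Basic results

**Theorem IV.1.** For every edge $(i,j)$ the following hold.

1. $\operatorname{var}_{ji}\ge \sigma_j/(\eta_{ji}S_{ii})$, with equality for all edges when $S$ is diagonal. If all nodes are measured, then $\eta_{ji}=1$.
2. For every $S$, $\operatorname{var}_{ji}\ge\operatorname{var}_{ji}^{\rm full}/\ell_j$. Equality holds if only the edges entering $j$ are unknown.
3. $\eta_{ji}\le\ell_j$, with equality if $i$ has out-degree one.

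*Proof:* The true output covariance is $\Lambda=HH^*$, so (1) becomes

$$J(\Delta)=\|\Pi\Sigma^{-1/2}\Delta S^{1/2}\|_F^2 .$$

If $\Delta$ is supported in column $i$, this equals $S_{ii}\|\Pi\Sigma^{-1/2}\Delta e_i\|^2$. Its minimum subject to $\Delta_{ji}=1$ is $S_{ii}\eta_{ji}/\sigma_j$, which gives the inequality in part 1. If $S$ is diagonal, $J$ is a sum over the columns of $\Delta$, so equality holds.

With full measurement $\Pi=I$, and $J$ is a sum over the rows of $\Delta$. The minimum in (1) is then attained by a matrix supported in row $j$. On such matrices, partial measurement multiplies $J$ by $\|\Pi e_j\|^2=\ell_j$. This proves part 2. For part 3, take $x=e_j$ in (2). ∎

For prescribed node energies $S_{ii}$, a single experiment is thus optimal for all edges and all measured sets: take $R_i=\sqrt{S_{ii}}(I-G)e_i$ for $i=1,\dots,L$. As usual in experiment design, it depends on the true system.

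**Comment.** Knowing $\Sigma$ does not remove the factor $1/\eta_{ji}$. It adds to $J$ the term $\frac M2\|\Pi(X+X^*)\Pi\|_F^2\le2M\|\Pi X\|_F^2$, where $X=\Sigma^{-1/2}\Delta T\Sigma^{1/2}$. The inequality in part 1 then holds with $S+2MT\Sigma T^*$ in place of $S$.

The next lemma shows that the infimum in Definition 1 does not rely on unrealizable gains. It is proved in Appendix A.

**Lemma IV.1.** The price is unchanged if we require $\Sigma=I$ and nonzero gains on all edges. It is also unchanged if, in addition, $G$ must be the frequency response at $\omega$ of a stable network of real, strictly proper, finite impulse response modules.

When $\Sigma=I$, the identity $H(I-G)=C$ gives

$$\ker\Pi=\operatorname{span}\{(I-G)e_k:k\notin\mathcal C\}.\tag{3}$$

**Lemma IV.2.** Let $\Sigma=I$ and let $(i,j)$ be an edge.

1. If a nonzero matrix $K$, with columns $K_1,\dots,K_L$, satisfies $K(I-G)e_k=0$ for all $k\notin\mathcal C$, then
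$$\eta_{ji}\ge \operatorname{dist}^2\big(K_j,\operatorname{span}\{K_l:l\in N_i^+\setminus\{j\}\}\big)\big/\|K\|_F^2 .$$
2. If $h_k=\sum_{l\in N_i^+}c_lh_l$ for some node $k$, then $|c_j|^2\eta_{ji}\le1$.

*Proof:* In part 1, (3) gives $K=K\Pi$, so $\|\Pi x\|\ge\|Kx\|/\|K\|_F$. In part 2, extend $c$ by zeros. Then $\Pi c=\Pi e_k$ has norm at most one. If $c_j\ne0$, take $x=c/c_j$ in (2). ∎

## V. Path-based results

Call a vector $t\in\mathbb R_{\ge0}^L$ *routable* if every node $j$ can simultaneously send $t_j$ units of flow to $\mathcal C$ along the edges, with no node carrying more than one unit, its own supply included. By the max-flow min-cut theorem and Menger's theorem, this is equivalent to

$$\sum_{j\in\mathcal A}t_j\le b(\mathcal A)\quad\text{for every set of nodes }\mathcal A.\tag{4}$$

**Theorem V.1 (conservation law).**

1. For all $G$ and $\Sigma$, the vector of shares is routable and has sum $p$.
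2. For almost all $G$, every routable vector of sum $p$ is a limit of vectors of shares obtained by varying $\Sigma$.

*Proof:* The principal submatrix $\Pi_{\mathcal A,\mathcal A}$ has eigenvalues in $[0,1]$ and the same rank as $T_{\mathcal C,\mathcal A}$. By (F1), its trace is at most $b(\mathcal A)$. Moreover $\operatorname{tr}\Pi=\operatorname{rank}H=p$. This proves part 1.

For part 2, fix $G$ with equality in (F1) for every $\mathcal A$. Then $b$ is the rank function of the column matroid of $CT$. Edmonds' theorem [10, Ch. 40] states that the nonnegative solutions of (4) form the convex hull of the indicator vectors of the independent sets. Those of sum $p$ therefore form the convex hull of the indicator vectors of the bases.

The Cauchy–Binet and Jacobi formulas give

$$\det(HH^*)=\sum_{|\mathcal B|=p}|\det T_{\mathcal C,\mathcal B}|^2\prod_{j\in\mathcal B}\sigma_j,\qquad \ell_j=\frac{\partial\ln\det(HH^*)}{\partial\ln\sigma_j}.$$

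Hence $\ell$ is the mean indicator vector of a random basis, drawn with probability proportional to its term in the sum. These laws form an exponential family with natural parameters $\ln\sigma_j$. The means of a finitely supported exponential family fill the relative interior of the convex hull of its support [11, Ch. 9]. ∎

The quantity $b(\mathcal A)$, a rank in [1], is thus also the total share available to the nodes of $\mathcal A$. Similar trace identities underlie the waterbed effect across frequencies [12] and the user capacity of CDMA channels [13]. The scaling argument in part 2 is that of Barthe [14].

Let $L'$ be the number of nodes that are not sources. Define

$$\beta=\max|\mathcal A|/b(\mathcal A),$$

where $\mathcal A$ ranges over the nonempty sets of such nodes.

**Corollary V.1.** Let the pair be valid.

1. For all $G$, $\Sigma$ and $S$, some edge satisfies $\operatorname{var}_{ji}\ge\beta\operatorname{var}_{ji}^{\rm full}$.
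2. For every $s\ge1$, at most $sp$ nodes have an incoming edge with $\operatorname{var}_{ji}\le s\operatorname{var}_{ji}^{\rm full}$.
3. $\rho\ge\beta\ge L'/p$. If all out-degrees are at most one, then $\rho=\beta$. In particular, $\rho=L'$ when $p=1$.

*Proof:* A set attaining $\beta$ contains a node with $\ell_j\le1/\beta$, and at most $sp$ nodes have $\ell_j\ge1/s$. Theorem IV.1 now gives parts 1 and 2 and the bound $\rho\ge\beta$. The bound $\beta\ge L'/p$ holds because $b\le p$.

Suppose that all out-degrees are at most one, so that $\eta_{ji}=\ell_j$. The vector equal to $0$ on sources and to $1/\beta$ elsewhere satisfies (4). Write it as a convex combination of indicator vectors of independent sets, and extend each set to a basis. This gives a routable vector of sum $p$ that dominates it. Part 2 of Theorem V.1 yields $\rho\le\beta$. ∎

In a network without sources, an experiment must therefore be repeated at least $L/p$ times to recover the full-measurement accuracy on all edges. Using fewer sensors does not reduce the total number of recorded samples.

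## VI. Worst-case results

We now ask how far the price can exceed $\beta$.

### A. Regular networks and two measured nodes

**Theorem VI.1.** Consider a valid pair with largest out-degree $d$. If every unmeasured node has out-degree $1$ or $d$, then

$$\rho\le L+4dn\ln(4dn).$$

*Proof:* We choose the matrix $K$ of Lemma IV.2 first and derive the gains from it. Consider the equivalence relation generated by $k\sim j$ whenever $k$ is unmeasured and $N_k^+=\{j\}$. Assign a vector $u_{[j]}\in\mathbb C^d$ to each class and a scalar $\lambda_j\ne0$ to each node, and put $K_j=\lambda_ju_{[j]}$.

Suppose that the columns of $K$ in each $N_i^+$ are independent. By the degree assumption, there is a unique consistent $G(K)$ with zero columns at measured nodes and with $K(I-G(K))e_k=0$ for $k\notin\mathcal C$. The determinant of $I-G(K)$ is rational in the vectors $u_{[j]}$. It does not depend on the $\lambda_j$, since changing them conjugates $G(K)$ by a diagonal matrix.

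This determinant is not identically zero. To see this, take a generic consistent $G'$ and a generic $d\times p$ matrix $W$, and put $K'=WC(I-G')^{-1}$. By validity, its columns are nonzero and those in each $N_i^+$ are independent. Equivalent nodes have proportional columns. So $K'$ has the above form, and the out-neighbors of any node lie in distinct classes. Finally, $\det(I-G(K'))$ is the principal minor of $I-G'$ on the unmeasured nodes, which is generically nonzero.

Now draw the $u_{[j]}$ independently and uniformly from the unit sphere. Almost surely, $G(K)$ is defined and $I-G(K)$ is invertible. For an edge $e=(i,j)$, let $\delta_e$ be the squared distance from $u_{[j]}$ to the span of the vectors of the other out-neighbors of $i$. Choose

$$|\lambda_j|^2=1+\sum_{e\text{ entering }j}1/\delta_e .$$

Lemma IV.2 gives $1/\eta_{\min}\le L+\sum_e1/\delta_e$.

The span in question lies in a hyperplane independent of $u_{[j]}$. Hence $\Pr(\delta_e\le t)\le1-(1-t)^{d-1}\le dt$ for $0<t<1$. With probability at least $3/4$, all the $1/\delta_e$ are thus at most $4dn$. Moreover,

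$$\mathbb E\min(1/\delta_e,4dn)\le1+d\ln(4dn)\le2d\ln(4dn).$$

By Markov's inequality, these truncated variables sum to at most $4dn\ln(4dn)$ with probability at least $1/2$. Both events occur together with positive probability. ∎

**Theorem VI.2.** The largest price of a valid pair with $L$ nodes and two measured nodes is $\Theta(L\log L)$.

*Proof:* If $p=2$, then $d\le2$ and $n\le2L$, so Theorem VI.1 gives the upper bound.

For the lower bound, take two measured sinks and $m$ hubs, each with an edge to both sinks. For each ordered pair of distinct hubs $(a,a')$, add a relay with a single outgoing edge, to $a$. For each unordered pair, add a source with edges to its two relays. This pair is valid and has $2+m+3\binom m2$ nodes. Choose $m$ as large as possible, and reach exactly $L$ nodes by adding sources with one edge to a sink.

We may assume nonzero gains and $\eta_{\min}>0$. Write the columns of $(HH^*)^{-1/2}H$ as $\sqrt{\ell_j}\,u_j$, with unit vectors $u_j\in\mathbb C^2$. Then (2) gives

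$$\eta_{ji}=\ell_j\big(1-|u_j^*u_k|^2\big)\quad\text{if }N_i^+=\{j,k\}.\tag{5}$$

The vector of a relay is parallel to that of its hub. Summing the shares of the relays gives

$$\frac2{\eta_{\min}}\ge\sum_{a\ne a'}\frac1{1-|u_a^*u_{a'}|^2}\ge\sum_{k=0}^{m-1}\sum_{a\ne a'}|u_a^*u_{a'}|^{2k}.$$

The Gram matrix of the vectors $u_a^{\otimes k}$ has trace $m$ and rank at most $k+1$. Its squared Frobenius norm is therefore at least $m^2/(k+1)$, which is Welch's bound [15]. Removing the diagonal terms and summing over $k$, we obtain $2/\eta_{\min}\ge m^2(\ln m-1)$. Since $m^2\sim2L/3$, the result follows. ∎

### B. Topologies with exponential price

**Theorem VI.3.** For every sufficiently large $m$ and every $L\ge28m+2$, there is an acyclic valid pair with $L$ nodes and $p=4m+2$ such that

$$\rho\ge\tfrac14e^{m/6000}.$$

The pair has $\beta\le3$, every node is within two edges of a measured node, and the network is identifiable whenever all its modules are nonzero.

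The idea is to let different sources see different products of $2\times2$ matrices, all built from the same gains. Two lemmas show that these products cannot all be well conditioned.

A *mask* is one of the six $2\times2$ zero-one matrices of permanent one. A *word* is a sequence $\mu=(\mu_1,\dots,\mu_m)$ of masks. Given $Q_1,\dots,Q_m\in\mathbb C^{2\times2}$ without zero entries, put

$$P_\mu=(\mu_1\circ Q_1)\cdots(\mu_m\circ Q_m),$$

where $\circ$ is the entrywise product. Every factor is invertible. We use the condition number

$$\kappa(P)=\|P\|_F\|P^{-1}\|_F=\|P\|_F^2/|\det P|.$$

The first lemma is a form of Furstenberg's growth of random products [16] that is uniform in the $Q_t$. It combines the classical spectral gap and ping-pong arguments.

**Lemma VI.1.** For all $Q_1,\dots,Q_m$ without zero entries, a uniformly random word satisfies $\mathbb E\,\kappa(P_\mu)^{-2}\le e^{-m/2400}$.

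*Proof:* For invertible $g$, put $\hat g=g/\sqrt{|\det g|}$ and $(U_gf)(\xi)=f(\hat g^{-1}\xi)$. The operators $U_g$ are unitary on $L^2(\mathbb C^2)$, and $U_{gg'}=U_gU_{g'}$. Let $A_Q$ be the average of $U_{\nu\circ Q}$ over the six masks $\nu$. We claim that

$$\|A_Q\|\le1-1/2400.\tag{6}$$

Scaling the rows or columns of $Q$, or exchanging its columns, multiplies $A_Q$ by unitary operators. We may thus assume

$$Q=\begin{pmatrix}1&a\\a&1\end{pmatrix},\qquad|a|\ge1.$$

Three of the six masked matrices are then $I$, $g=\left(\begin{smallmatrix}1&a\\0&1\end{smallmatrix}\right)$ and $g^T$.

Let $\|f\|=1$. One of the cones $\{|\xi_1|<|\xi_2|\}$ and $\{|\xi_2|<|\xi_1|\}$ carries at least half of $\int|f|^2$. Suppose it is the first, and call it $\Omega$; otherwise argue with $g^T$. Since $g$ translates $\xi_1/\xi_2$ by $a$, the sets $\Omega$, $g^2\Omega$ and $g^{-2}\Omega$ are disjoint. One of the last two carries at most $1/4$ of $\int|f|^2$. Comparing norms on $\Omega$, we get, for one choice of sign,

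$$2\|U_gf-f\|\ge\|U_g^{\pm2}f-f\|\ge\tfrac1{\sqrt2}-\tfrac12>\tfrac15 .$$

The parallelogram identity gives $\|f+U_gf\|\le2-1/400$. The other four terms of $6A_Qf$ have norm one, which proves (6).

Now let $f$ be the normalized indicator function of the unit ball. Let $s\le1$ be the smaller singular value of $\hat P_\mu$. The image of the unit ball under $\hat P_\mu$ contains the ball of radius $s$, and $\kappa(P_\mu)=s^2+s^{-2}$. Hence $\langle U_{P_\mu}f,f\rangle\ge s^4\ge\kappa(P_\mu)^{-2}$. The mean of the left side is $\langle A_{Q_1}\cdots A_{Q_m}f,f\rangle$, and (6) completes the proof. ∎

The second lemma replaces the $6^m$ words by a short list that works for all gains. It uses the double sampling argument of Vapnik and Chervonenkis. It also uses Warren's bound in the following form [17]: $N\ge k$ real polynomials of degree at most $D$ in $k$ variables realize at most $(8eDN/k)^k$ sign vectors in $\{-,0,+\}^N$.

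**Lemma VI.2.** For all sufficiently large $m$, there is a list of $9m$ words with the following property. For all $Q_1,\dots,Q_m$ without zero entries, some word in the list has $\kappa(P_\mu)>\tau$, where $\tau=e^{m/6000}$.

*Proof:* Let $\theta=(Q_1,\dots,Q_m)$ range over tuples without zero entries. Say that $\mu$ is *tame* for $\theta$ if $\kappa(P_\mu)\le\tau$. This is the condition

$$\tau^2|\det P_\mu|^2-\|P_\mu\|_F^4\ge0,$$

a polynomial inequality of degree at most $4m$ in $8m$ real variables. By Lemma VI.1, for fixed $\theta$ a random word is tame with probability at most $\tau^2e^{-m/2400}=e^{-m/12000}$.

Draw $N=\lfloor e^{m/12000}/2\rfloor$ independent words. Let $\alpha$ be the probability that the first $9m$ are all tame for some $\theta$. On that event, choose such a $\theta$ using these $9m$ words only. With conditional probability at least $1/2$, none of the remaining words is tame for it.

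So with probability at least $\alpha/2$, the set $\{1,\dots,9m\}$ is exactly the set of tame indices for some $\theta$. By symmetry, the same holds for every set of $9m$ indices. Warren's bound allows at most $(4eN)^{8m}$ such sets in any one sample. Taking expectations gives $\binom N{9m}\alpha/2\le(4eN)^{8m}$, and therefore

$$\alpha\le2\left(\frac{(4e)^8(9m)^9}{N}\right)^m .$$

This is less than one for large $m$. ∎

*Proof of Theorem VI.3:* Take nodes $x_t^a$ for $0\le t\le m$, and nodes $s_t^{aa'}$ and $c_t^{aa'}$ for $1\le t\le m$, where $a,a'\in\{1,2\}$. Join them by the edges

$$x_t^{a'}\to s_t^{aa'},\qquad s_t^{aa'}\to x_{t-1}^a,\qquad s_t^{aa'}\to c_t^{aa'}.$$

Measure the sinks, namely $x_0^1$, $x_0^2$ and all the $c_t^{aa'}$. For each word $\mu$ in the list of Lemma VI.2, put

$$\mathcal Z_\mu=\{c_t^{aa'}:(\mu_t)_{aa'}=1\}\cup\{s_t^{aa'}:(\mu_t)_{aa'}=0\}.$$

Add two sources for this word, with out-neighbor sets

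$$\mathcal Z_\mu\cup\{x_0^1,x_0^2\}\qquad\text{and}\qquad\mathcal Z_\mu\cup\{x_m^1,x_m^2\}.\tag{7}$$

There are now $28m+2$ nodes. Any further nodes are sources with one edge to $x_0^1$. Every node is within two edges of a sink. The nodes that are not sources split into disjoint paths with at most three nodes, each ending at a sink. Hence $\beta\le3$.

Let $\Sigma=I$ and let all gains be nonzero. The columns of $H$ at the sinks are the coordinate vectors, and $h_k=\sum_jG_{jk}h_j$ at every other node. The column of $s_t^{aa'}$ is a nonzero multiple of that of $c_t^{aa'}$, plus a vector supported on sinks with lower index $t$. By triangularity, the first set in (7) indexes a basis of $\mathbb C^p$.

Let $(Q_t)_{aa'}$ be the product of the gains along $x_t^{a'}\to s_t^{aa'}\to x_{t-1}^a$. Let $X_t$ consist of the columns of $H$ at $x_t^1$ and $x_t^2$. Modulo the span of the columns in $\mathcal Z_\mu$, we have $X_t\equiv X_{t-1}(\mu_t\circ Q_t)$. Thus

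$$X_m\equiv X_0P_\mu,\qquad X_0\equiv X_mP_\mu^{-1}.\tag{8}$$

In particular, the second set in (7) also indexes a basis, and no $X_t$ has a zero column. The columns at the two out-neighbors of any $x_t^{a'}$ or $s_t^{aa'}$ with $t\ge1$ are independent, as their coordinates at the sinks of index $t$ show. So the columns in every $N_i^+$ are independent. The equation $H(I-G)=C$ then determines $G$, and the pair is valid by (F1).

Apply part 2 of Lemma IV.2 to the relations (8) and the two sources. Every entry of $P_\mu$ and of $P_\mu^{-1}$ has squared modulus at most $1/\eta_{\min}$. Hence $\kappa(P_\mu)\le4/\eta_{\min}$ for every word in the list. Lemmas VI.2 and IV.1 give $\rho\ge\tau/4$. ∎

The constants have not been optimized, and the theorem says nothing about networks of moderate size. Its exponential order is the largest possible, by the following result, which is proved in Appendix B.

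**Theorem VI.4.** Every valid pair satisfies $\rho\le2^{10}L^7\,48^{L-p}$. Consequently, the largest price of a valid pair with $L$ nodes is $2^{\Theta(L)}$.

## VII. Algorithmic complexity

One maximum flow computation decides whether a vector is routable. The number $\beta$ is a ratio of integers not exceeding $L$, so binary search finds it with $O(\log L)$ such computations.

The price is much harder to compute. The reduction below follows the link between coloring and two-source network codes [18].

**Theorem VII.1.** Let $\varepsilon>0$. Unless $\mathrm{NP}=\mathrm{ZPP}$, no polynomial-time algorithm approximates the price within a factor $L^{1/2-\varepsilon}$, even for acyclic valid pairs with $p=2$.

*Proof:* Let $F$ be an undirected graph with $m$ vertices, chromatic number $\chi$ and independence number $\alpha$. Take two measured sinks. For each vertex of $F$, add a hub with edges to both sinks. For each edge of $F$, add a source with edges to the two corresponding hubs. The pair is valid and $L\le m^2+2$.

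For an upper bound, choose unit vectors on $\chi+2$ equally spaced lines in $\mathbb R^2$. Assign two of them to the sinks and the others to the color classes of the hubs. Assign zero to the added sources. These vectors are the columns of a matrix $K$ that satisfies Lemma IV.2 for suitable gains. Hence $\rho=O(m\chi^2)$.

For a lower bound, assume nonzero gains and $\eta_{\min}>0$. At least $m/2$ hubs have share at most $4/m$. By (5), two adjacent hubs among these satisfy $1-|u_a^*u_{a'}|^2\ge m\eta_{\min}/4$. The lines of $\mathbb C^2$ form a two-dimensional sphere, on which $1-|u^*u'|^2$ is the squared chordal distance. Partition this sphere into $O(1+1/(m\eta_{\min}))$ cells of squared diameter less than $m\eta_{\min}/4$. Each cell contains at most $\alpha$ of these hubs. Thus $\rho\ge cm^2/\alpha-m$ for an absolute constant $c>0$.

Feige and Kilian [19] proved that, for every $\delta>0$, graphs with $\chi\le m^\delta$ cannot be distinguished in polynomial time from graphs with $\alpha\le m^\delta$, unless $\mathrm{NP}=\mathrm{ZPP}$. The prices in these two cases differ by a factor $\Omega(m^{1-3\delta})$. Taking $\delta$ small proves the claim. ∎

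## VIII. Conclusions

Under the standing assumptions, the vertex-disjoint paths that decide identifiability also limit accuracy: the shares of the nodes form a flow of value $p$. This flow determines the price when all out-degrees are at most one. Separating edges that leave the same node can cost more. The price stays polynomial when the out-degree is constant, but some identifiable topologies have an exponentially large variance inflation for every choice of modules and noise levels.

The main open question is whether the price is polynomial in $L$ for every fixed $p\ge3$. It would also be useful to replace the random list in Theorem VI.3 by an explicit one. Correlated process noises, and models of bounded order that pool information across frequencies, are not covered here.

## Appendix

### A. Proof of Lemma IV.1

Replacing $(G,\Sigma)$ by $(\Sigma^{-1/2}G\Sigma^{1/2},I)$ only scales the rows of $H$, so it leaves $\Pi$ unchanged. Where $\eta_{\min}>0$, each $1/\eta_{ji}$ is a diagonal entry of $(\Pi_{N_i^+,N_i^+})^{-1}$ and is continuous in $G$. It thus suffices to approximate any admissible $G$ by a frequency response of the required kind.

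Put $\gamma(t)=t+\mathrm iat(1-t)$. For all but finitely many real $a$, the matrix $I-\gamma(t)G$ is invertible for all $t\in[0,1]$. Fix such an $a$. With $\zeta_0=e^{-\mathrm i\omega}$ and $0<r<1$, define

$$f_r(\zeta)=\frac{\log(1-r\zeta/\zeta_0)}{\log(1-r)},\qquad F_r(\zeta)=\gamma(f_r(\zeta))\,G+\overline{\gamma(f_r(\bar\zeta))}\,\overline G .$$

The function $F_r$ is analytic near the closed unit disc, has real Taylor coefficients, and vanishes at $0$.

We have $f_r(\zeta_0)=1$. As $r\to1$, the distance from $f_r(\zeta)$ to $[0,1]$ tends to zero uniformly on the disc, and $f_r\to0$ uniformly away from $\zeta_0$. On each of the closed upper and lower half discs, one term of $F_r$ therefore tends to zero uniformly. It follows that $F_r(\zeta_0)\to G$, and that $I-F_r$ is invertible on the closed disc for $r$ near $1$.

Truncate the Taylor series at a sufficiently high order and put $\zeta=q^{-1}$. This gives a stable network of the required kind. A small perturbation of its coefficients makes all gains at $\omega$ nonzero. ∎

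### B. Proof of Theorem VI.4

**Lemma B.1.** Let $E$ be a $u\times u$ zero-one matrix with $\operatorname{per}E>0$. Let $E'$ be obtained by deleting one row and one column. Then $\operatorname{per}E'\le12^u\operatorname{per}E$.

*Proof:* Write $\mathcal H(f)=-\sum f_{xy}\ln f_{xy}$. Gurvits' inequality [20] states that every doubly stochastic $g'$ supported on $E$ satisfies

$$\ln\operatorname{per}E\ge\mathcal H(g')+\sum(1-g'_{xy})\ln(1-g'_{xy}).$$

The right side is at least $\mathcal H(g')-u$.

Permute the columns so that $E$ has unit diagonal. Let row $a$ and column $a'$ be the deleted ones. We may assume $a\ne a'$ and $\operatorname{per}E'>0$, since the claim is otherwise clear. Let $f_{xy}$ be the probability that a uniformly random bijection counted by $\operatorname{per}E'$ sends $x$ to $y$. Subadditivity of entropy gives $\ln\operatorname{per}E'\le\mathcal H(f)$.

The matrix $f$ is a unit flow from $a'$ to $a$. Decompose it as $f=g+h$, with $g$ a nonnegative circulation and $h$ an acyclic unit flow. Then $\mathcal H(f)\le\mathcal H(g)+\mathcal H(h)$.

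Increasing the diagonal of $g$ gives a doubly stochastic $g'$ supported on $E$. Since $0\le-t\ln t\le1/e$ on $[0,1]$,

$$\mathcal H(g)\le\mathcal H(g')+u/e\le\ln\operatorname{per}E+u+u/e .$$

Put $h_x=\sum_yh_{xy}$. The random path from $a'$ with transition probabilities $h_{xy}/h_x$ has entropy $\mathcal H(h)+\sum_xh_x\ln h_x$. By acyclicity, it is determined by its vertex set. Thus $\mathcal H(h)\le u\ln2+u/e$. The lemma follows because $1+\ln2+2/e<\ln12$. ∎

*Proof of Theorem VI.4:* Put $u=L-p$. We may assume $u\ge1$. Let $A$ be an $L\times u$ matrix with columns indexed by the unmeasured nodes. Give it independent standard complex Gaussian entries at the positions $(j,k)$ with $j\in N_k^+\cup\{k\}$, and zeros elsewhere.

Set $G_{jk}=-A_{jk}/A_{kk}$ on edges leaving unmeasured nodes. Set all other gains to zero, and take $\Sigma=I$. Almost surely $I-G$ is invertible, and $\ker\Pi$ is the range of $A$ by (3).

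Fix a node $i$. The kernel (3) does not involve the columns of $G$ at measured nodes. Validity and (F1) therefore imply that, almost surely, it contains no nonzero vector supported on $N_i^+$. So we can fix $u$ rows outside $N_i^+$ forming a square submatrix $B$ of $A$ whose zero-one pattern has permanent $Z>0$.

If $x$ is supported on $N_i^+$, write $x=\Pi x+A\xi$. The chosen rows give $\|\xi\|\le\|B^{-1}\|\|\Pi x\|$. Hence, for every $j\in N_i^+$,

$$1/\eta_{ji}\le(1+\|A\|\|B^{-1}\|)^2\le4\|A\|^2\|B^{-1}\|^2.\tag{9}$$

The mean squared modulus of a minor of $B$ is the permanent of its pattern. Lemma B.1 gives $\mathbb E\|\operatorname{adj}B\|_F^2\le u^212^uZ$.

To bound the determinant from below, we expose one row at a time, following Barvinok [21]. Let $q_t$ be the conditional mean of $|\det B|^2$ given the first $t$ rows, so that $q_0=Z$. Given the earlier rows, $q_t$ is a positive semidefinite Hermitian form in row $t$ with mean $q_{t-1}$. Thus $q_t/q_{t-1}$ is a convex combination of unit exponential variables. By convexity, the conditional mean of $(q_t/q_{t-1})^{-1/2}$ is at most $\Gamma(1/2)<2$. It follows that $\mathbb E|\det B|^{-1}\le2^uZ^{-1/2}$.

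By Markov's inequality, each of the bounds

$$\|\operatorname{adj}B\|_F^2\le4Lu^212^uZ,\qquad|\det B|^{-1}\le4L\,2^uZ^{-1/2}$$

fails with probability at most $1/(4L)$. The bound $\|A\|_F^2\le4L^2$ fails with probability at most $1/4$. With positive probability, they all hold for all $L$ nodes $i$. Then $\|B^{-1}\|^2\le64L^548^u$, and (9) gives $\rho\le2^{10}L^748^u$. The last statement follows from Theorem VI.3 with $m=\lfloor(L-2)/28\rfloor$. ∎
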